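\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}[1]{\medskip\noindent\emph{Proof of #1.}\ }

\title{The exact order of the risk of linear smoothers under the fixed design regression model with pairwise NQD errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the weighted estimator $g_n$ in the model $Y_{nk}=g(x_{nk})+\varepsilon_{nk}$ with pairwise NQD errors. Shi, Chen and Zhou gave sufficient conditions for $E|g_n(x)-g(x)|^p\to0$ when $p\le2$. For every $p>0$, arbitrary weights and arbitrary marginal error laws, we determine the largest possible value of this risk up to constants. For $p\le2$ it has the order of the risk under independence. For $p>2$ an explicit further term appears, and one pairwise independent law attains the order for all $p$ at once. This gives necessary and sufficient conditions for mean consistency of every order. We also find the exact order of the risk when only the $p$-th moments are bounded, and a necessary and sufficient condition for complete consistency.
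\end{abstract}

\section{Introduction}

A regression curve is usually estimated by local averaging, and the accuracy of an average depends on how the errors interact. We ask how large the estimation error can be when only the interaction of pairs is restricted. The model is
\[
Y_{nk}=g(x_{nk})+\varepsilon_{nk},\qquad 1\le k\le n,
\]
with nonrandom design points $x_{nk}$, and the unknown function $g$ is estimated by
\[
g_n(x)=\sum_{k=1}^n\omega_{nk}(x)Y_{nk},
\]
with nonrandom real weights $\omega_{nk}(x)$.

For independent errors, consistency of $g_n$ was studied by Georgiev \cite{Ge}. Liang and Jing \cite{LJ} treated negatively associated errors, Yang et al.\ \cite{Ya} negatively orthant dependent errors, and Shen \cite{Sh} widely dependent errors. These assumptions restrict the joint law of all the errors, and they yield Rosenthal or Bernstein inequalities. The following one does not.

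\head{Definition 1.1.} \cite{Le} Random variables $X_1,X_2,\dots$ are \emph{pairwise NQD} (negatively quadrant dependent) if
\[
P(X_k\le s,\,X_l\le t)\le P(X_k\le s)P(X_l\le t)\qquad(k\ne l,\ s,t\in\mathbb R).
\]

The main theorem of Shi, Chen and Zhou \cite[Theorem 3.1]{SCZ} concerns centered pairwise NQD errors with bounded variances. Under Conditions $(B_1)$--$(B_4)$ of Section 3, it gives $E|g_n(x)-g(x)|^p\to0$ for $0<p\le2$. They also prove a uniform version and a weak consistency theorem. For $1\le p\le2$, upper bounds follow from the von Bahr--Esseen and Marcinkiewicz--Zygmund inequalities of Chen, Bai and Sung \cite{CBS} and Wu and Peng \cite{WP}. Neri \cite{Ne} studies Banach space versions under pairwise independence.

For higher moments and for tails, the sharp results known to us concern special marginals. Pass and Spektor \cite{PS} showed that the best Khintchine constant for $n$ pairwise independent signs is $n^{1/2-1/p}$ when $p\ge2$ and $n$ is even. Ramachandra and Natarajan \cite{RN} obtained tight bounds for pairwise independent events. Szynal \cite{Sz} showed that the Hsu--Robbins theorem fails under pairwise independence. For \emph{independent} summands with arbitrary laws, two-sided estimates are due to Lata{\l}a \cite{La} and to Hitczenko and Montgomery-Smith \cite{HM}.

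We prove two-sided estimates of the same generality for pairwise NQD errors. They remove the restriction $p\le2$ from the theorem of \cite{SCZ}, give the exact order of the worst risk, and replace its sufficient conditions by necessary and sufficient ones. The main difficulty is the lower bound for $p>2$. It requires a pairwise independent law with prescribed marginals under which the estimator makes large errors at infinitely many scales.

Section 2 contains the lemmas and the assumptions. The results are stated in Section 3 and proved in Section 4.

\section{Some lemmas and basic assumptions}

\subsection{Some lemmas}

The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. A subscript $p$ allows dependence on $p$. Put
\[
\tau_a(y)=\max\{-a,\min(y,a)\},\qquad \psi(y)=\min(y,y^2)\quad(y\ge0).
\]

\head{Lemma 2.1.} \cite{Le} \emph{Let $(X,Y)$ be NQD. If $f,h$ are both nondecreasing or both nonincreasing, then $(f(X),h(Y))$ is NQD. If $X,Y$ are square integrable, or nonnegative and integrable, then $EXY\le EX\,EY$.}

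\medskip
Weights of opposite signs need not preserve the NQD property. We therefore call a random vector \emph{admissible} if its coordinates can be divided into two groups, each pairwise NQD. Nondecreasing maps of the coordinates preserve admissibility. By Lemma 2.1, a square integrable admissible vector satisfies
\begin{equation}\label{var}
\Var\sum_kZ_k\le2\sum_k\Var Z_k .
\end{equation}

For an integrable vector $Z=(Z_1,\dots,Z_n)$ and $t\ge0$, let $D_Z(t)$ be the infimum of the numbers $r>0$ such that
\begin{equation}\label{D}
\sum_kE\,\psi\Big(\frac{(|Z_k|-a_k)_+}{r}\Big)\le1
\quad\text{for some $a_k\ge0$ with }\sum_ka_k\le t .
\end{equation}
Thus $D_Z(t)$ measures what remains after truncation at levels of total size $t$. For $p>2$ put
\[
J_p(Z)=(p-2)\int_0^\infty t^{p-3}D_Z(t)^2\,dt .
\]
Both quantities depend only on the marginal laws. The function $\psi$ generates the norm of $L^1+L^2$, used for independent sums in \cite{JS}. The use of a splitting functional to describe a sum follows \cite{MS}.

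We also need a dual description. Let $\mathcal U$ be the set of $u=(u_k)$ such that $u_k$ is a Borel function of $Z_k$, $0\le u_k\le1$ and $\sum_kEu_k^2\le1$. For $0\le\theta\le1$ put
\[
G(u)=\sum_kE|Z_k|u_k,\qquad
W(\theta)=\max\{G(u):u\in\mathcal U,\ \max_kEu_k\le\theta\}.
\]
The set $\mathcal U$ is convex and weakly compact in a product of $L^2$ spaces. Truncating $|Z_k|$ shows that $G$ is weakly continuous on $\mathcal U$, so the maximum exists. The function $W$ is concave and nondecreasing, with $W(0)=0$. It is continuous on $[0,1]$; at $0$ this follows from integrability.

\head{Lemma 2.2.} \emph{For $t\ge0$,}
\[
D_Z(t)\le\max_{0\le\theta\le1}\{W(\theta)-t\theta\}
=\max_{u\in\mathcal U}\{G(u)-t\max_kEu_k\}\le2D_Z(t).
\]

\pf{Lemma 2.2} The equality is immediate. Let $a$ range over the simplex in \eqref{D}, and put $\zeta_k=(|Z_k|-a_k)_+$. The minimax theorem for separately continuous biaffine functions on compact convex sets \cite{Si} shows that the middle quantity equals
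\[
\max_u\min_a\sum_kE(|Z_k|-a_k)u_k=\min_a\max_u\sum_kE\zeta_ku_k .
\]
Here we also used that $u_k$ may be replaced by $u_kI(|Z_k|>a_k)$.

Fix $a$. If all $\zeta_k$ vanish, all quantities in the lemma are zero. Otherwise let $r>0$ be the solution of $\sum_kE\psi(\zeta_k/r)=1$. Then
\begin{equation}\label{split}
\sum_kE\min(\zeta_k,r)^2\le r^2,\qquad \sum_kE(\zeta_k-r)_+\le r .
\end{equation}
By the Cauchy--Schwarz inequality, the inner maximum is at most $2r$. The choice $u_k=\min(\zeta_k/r,1)$ belongs to $\mathcal U$ and gives the value $r$. Now minimize over $a$. \qed

\head{Lemma 2.3.} \emph{Let $Z$ be admissible and integrable, and let $M=\max_k|Z_k|$. For $t\ge0$,}
\[
E\Big(\Big|\sum_k(Z_k-EZ_k)\Big|-2M-2t\Big)_+^2\le16D_Z(t)^2 .
\]

\pf{Lemma 2.3} Take $a$ and $r$ as in \eqref{D}, so that \eqref{split} holds. Write $Z_k=F_k+F_k'+F_k''$, where
\[
F_k=\tau_{a_k}(Z_k),\qquad F_k''=Z_k-\tau_{a_k+r}(Z_k).
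\]
All three parts are nondecreasing functions of $Z_k$. By \eqref{var} and \eqref{split},
\[
\Big|\sum_k(F_k-EF_k)\Big|\le2t,\quad
\Big\|\sum_k(F_k'-EF_k')\Big\|_2\le\sqrt2\,r,\quad
\sum_kE|F_k''|\le r .
\]

Fix one of the two groups and a sign, and let $y_k=(\pm F_k'')_+$ for $k$ in that group. These variables are nonnegative and pairwise NQD. Put $T_\pm=\sum_ky_k-\max_ky_k$. Since $\sum_{l\ne k}y_l\ge T_\pm$ for each $k$, we have $T_\pm^2\le\sum_{k\ne l}y_ky_l$. Lemma 2.1 gives $\|T_\pm\|_2\le\sum_kEy_k$.

The sum of the $F_k''$ over the group has modulus at most $M+T_++T_-$. Adding the two groups gives $|\sum_kF_k''|\le2M+T$ with $\|T\|_2\le r$. The positive part in the lemma therefore has $L^2$ norm at most $(\sqrt2+2)r\le4r$. \qed

\medskip
The next lemma supplies the lower bounds. It places a family of perturbed product laws inside one pairwise independent law. As in the example of \cite{PS}, rare positive correlation is cancelled by slight negative correlation elsewhere. We produce the latter from Riesz products with imaginary coefficients, a device from the theory of lacunary series \cite{Zy}.

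\head{Lemma 2.4.} \emph{Let $\mu_1,\dots,\mu_n$ be laws on $\mathbb R$ with product $P^*$. For $j$ in a finite or countable set, let $\theta_j\in(0,1]$ with $\sum_j\theta_j\le2$. Let $v_{jk}$ be Borel functions such that, for all $j,k$,
\[
V_k:=\sum_i|v_{ik}|\le1,\qquad
\sum_l\int|v_{jl}|V_l\,d\mu_l\le\frac12,\qquad
\bar v_{jk}:=v_{jk}-\int v_{jk}\,d\mu_k\ge-\theta_j .
\]
Put $P_j=\bigotimes_k(1+\bar v_{jk}/\theta_j)\mu_k$. Then there is a pairwise independent law $P$ with marginals $\mu_k$ such that}
\begin{equation}\label{dom}
P\ge\frac13P^*+\frac1{72}\sum_j\theta_j^2P_j .
\end{equation}

\pf{Lemma 2.4} Take independent pairs $(\xi_k,\chi_k)$, where $\xi_k$ has law $\mu_k$ and
$P(\chi_k=j\mid\xi_k)=|v_{jk}(\xi_k)|/V_k(\xi_k)$. If $V_k(\xi_k)=0$, give the label $\chi_k$ any fixed value. Put
\[
y_{jk}=I(\chi_k=j)V_k(\xi_k)\operatorname{sign}v_{jk}(\xi_k),\qquad
c_{jk}=(1-y_{jk}^2)^{1/2},\qquad \phi_{jk}=Ec_{jk}.
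\]
Then $E(y_{jk}\mid\xi_k)=v_{jk}(\xi_k)$ and $\sum_kEy_{jk}^2\le1/2$. Since $\phi_{jk}\ge1-Ey_{jk}^2$, the product $\Phi_j=\prod_k\phi_{jk}$ lies in $[1/2,1]$.

For $\eta\in\{-1,1\}^n$ define
\[
\rho_j(\eta)=1+\frac12\Big\{\operatorname{Re}\prod_k(c_{jk}+\mathrm i\,y_{jk}\eta_k)-\prod_kc_{jk}\Big\}.
\]
Each complex factor has modulus one, so $\rho_j\ge0$. Moreover, $\rho_j$ is even, has mean one under the uniform law, and involves only those $\eta_k$ with $\chi_k=j$. Hence $\prod_j\rho_j$ is a probability density with respect to the uniform law. Given $(\xi,\chi)$, draw $\eta$ from it. Expanding the products gives, for $k\ne l$,
\[
E(\eta_k\mid\xi,\chi)=0,\qquad
E(\eta_k\eta_l\mid\xi,\chi)=-\frac12\sum_jy_{jk}y_{jl}\prod_{m\ne k,l}c_{jm}.
\]

Given $(\xi,\chi,\eta)$, and independently for each $k$, keep $\xi_k$ with probability $(1+\phi_{\chi_kk}\eta_k)/2$. Otherwise replace it by a fresh draw from $\mu_k$. Let $Q$ be the law of the resulting vector. If $f,h$ are bounded and $\int f\,d\mu_k=\int h\,d\mu_l=0$, the fresh draws contribute nothing, and we obtain
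\[
\int f(x_k)\,dQ=0,\qquad
\int f(x_k)h(x_l)\,dQ=-\frac18\sum_j\Phi_j\int fv_{jk}\,d\mu_k\int hv_{jl}\,d\mu_l .
\]

Since $|\bar v_{jk}|\le2$, the measure $P_j^-=\bigotimes_k(1-\bar v_{jk}/2)\mu_k$ is a probability law. Set
\[
\nu=Q+P^*+\sum_j\delta_j\Big(P_j+\frac2{\theta_j}P_j^-\Big),\qquad
\delta_j=\frac{\Phi_j\theta_j^2}{8+4\theta_j}\ge\frac{\theta_j^2}{24}.
\]
Each term gives integral zero to $f(x_k)$. The $\nu$-integral of $f(x_k)h(x_l)$ also vanishes, because $\delta_j\{\theta_j^{-2}+(2\theta_j)^{-1}\}=\Phi_j/8$. Thus the normalization $P$ of $\nu$ has marginals $\mu_k$ and is pairwise independent. The mass of $\nu$ is $2+\sum_j\Phi_j\theta_j/4\le3$, which gives \eqref{dom}. \qed

\subsection{Basic assumptions}

The design points and $x$ lie in a compact set $A\subset\mathbb R^d$, on which $g$ is bounded. The law of each $\varepsilon_{nk}$ is prescribed and may depend on $n$ and $k$. Each row $(\varepsilon_{nk})_{k\le n}$ is pairwise NQD. No moments are assumed unless stated. Write
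\[
X_{nk}=\omega_{nk}(x)\varepsilon_{nk},\qquad X_n=(X_{nk})_{k\le n},\qquad
b_n=\sum_k\omega_{nk}(x)g(x_{nk})-g(x),
\]
so that
\[
S_n:=g_n(x)-g(x)=b_n+\sum_kX_{nk}.
\]
Grouping by the sign of the weight shows that $X_n$ is admissible. Conversely, every pairwise independent law of $X_n$ with the right marginals arises from pairwise independent errors: divide by the nonzero weights and take the other errors independent.

Let $R_{n,p}(x)$ be the supremum of $E|S_n|^p$ over all pairwise NQD rows with the prescribed marginals. Let $R^*_{n,p}(x)$ be the value of $E|S_n|^p$ for independent errors.

\section{Main results}

For comparison, the conditions on the weights in \cite{SCZ} are as follows.
\begin{description}
\item[$(B_1)$] $\sum_k\omega_{nk}(x)\to1$;
\item[$(B_2)$] $\sup_n\sum_k|\omega_{nk}(x)|<\infty$;
\item[$(B_3)$] $\sum_k\omega_{nk}^2(x)\to0$;
\item[$(B_4)$] $\sum_k|\omega_{nk}(x)|I(\|x_{nk}-x\|>a)\to0$ for every $a>0$.
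\end{description}
Conditions $(B_1)$, $(B_2)$ and $(B_4)$ imply $b_n\to0$ when $g$ is continuous at $x$; see \cite[(4.3)]{SCZ}. Our three theorems need none of these conditions and hold for every $n$.

\head{Theorem 3.1.} \emph{(Exact order of the mean error)}

\emph{(i) For $0<p\le2$,
\[
R^*_{n,p}(x)\le R_{n,p}(x)\le C\,R^*_{n,p}(x).
\]
The same comparison holds with $\min(S_n^2,1)$ in place of $|S_n|^p$.}

\emph{(ii) If the errors are centered, then for every $p>2$,
\begin{equation}\label{main}
R_{n,p}(x)^{1/p}\asymp|b_n|+\Big(\sum_kE|X_{nk}|^p\Big)^{1/p}+J_p(X_n)^{1/p}.
\end{equation}
The lower bound holds under a single pairwise independent law of the errors, which depends on neither $p$ nor $g$.}

\emph{All constants are absolute, and infinite values are allowed.}

\head{Corollary 3.1.} \emph{(Criterion for consistency) Fix the weights and the marginal laws.}

\emph{(i) We have $g_n(x)\to g(x)$ in probability for all rowwise pairwise NQD errors if and only if this holds for independent errors. The same is true of convergence in $p$-th mean for $0<p\le2$.}

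\emph{(ii) Let $p>2$ and let the errors be centered. Then $E|g_n(x)-g(x)|^p\to0$ for all rowwise pairwise NQD errors if and only if
\begin{equation}\label{crit}
b_n\to0,\qquad\sum_kE|X_{nk}|^p\to0,\qquad J_p(X_n)\to0 .
\end{equation}}

\emph{Both statements remain true if all limits are required to be uniform in $x\in A$. If the law of $\varepsilon_{nk}$ does not depend on $n$, the pointwise statements also remain true when the rows must be initial segments of one pairwise NQD sequence, as in \cite{SCZ}.}

\medskip
The next consequence has the same form as the theorem of \cite{SCZ}, and contains it on taking $p=2$ and using Jensen's inequality.

\head{Corollary 3.2.} \emph{Let $p\ge2$ and $q=p/(p-1)$. For centered pairwise NQD errors,
\begin{equation}\label{HY}
\|g_n(x)-g(x)\|_p\le|b_n|+C\Big(\sum_k|\omega_{nk}(x)|^q\|\varepsilon_{nk}\|_p^q\Big)^{1/q}.
\end{equation}
In particular, suppose that $(B_1)$, $(B_2)$, $(B_4)$ hold, that $g$ is continuous at $x$, and that
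\[
\Big(\max_kE|\varepsilon_{nk}|^p\Big)\sum_k\omega_{nk}^2(x)\to0.
\]
Then $E|g_n(x)-g(x)|^p\to0$.}

\head{Remark 3.1.} Inequality \eqref{HY} is an analogue of F.~Riesz's inequality for bounded orthonormal systems \cite[Chapter XII]{Zy}. Under pairwise independence it can be obtained by interpolation. It can be much weaker than \eqref{main}. For instance, let $b_n=0$ and let $X_{nk}$ be symmetric with values $0,\pm1$ and $P(X_{nk}\ne0)=\lambda/n$, where $\lambda\le1$. Then $D_{X_n}\le\lambda$, and $D_{X_n}(t)=0$ for $t\ge n$. So \eqref{main} bounds the risk by $C_p(\lambda+\lambda^2n^{p-2})$, while \eqref{HY} gives only $C_p\lambda n^{p-2}$.

\medskip
Often only a moment bound on the errors is known. The worst risk is then a function of the weights, and it involves blocks of doubly exponential length. Let $w_1\ge w_2\ge\cdots$ be the numbers $|\omega_{nk}(x)|$ in decreasing order, followed by zeros. Put
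\[
N_r=2^{2^r},\qquad I_0=\{1,2\},\qquad I_r=\{k:N_{r-1}<k\le N_r\}\quad(r\ge1).
\]

\head{Theorem 3.2.} \emph{(Exact order under a moment bound) For $p>2$,
\[
\sup E|g_n(x)-g(x)|^p\asymp_p|b_n|^p+\sum_{r\ge0}\Big(\sum_{k\in I_r}w_k^{p/(p-1)}\Big)^{p-1},
\]
where the supremum is over all pairwise NQD rows with $E\varepsilon_{nk}=0$ and $E|\varepsilon_{nk}|^p\le1$. The supremum over pairwise independent rows has the same order.}

\medskip
We turn to error probabilities, again for prescribed marginals. Let $m_{nk}$ be a median of $X_{nk}$. For $t>0$ let $Z_n^t$ have coordinates $Z_{nk}^t=\tau_t(X_{nk}-m_{nk})$, and put
\begin{align*}
\beta_n(t)&=b_n+\sum_k(m_{nk}+EZ^t_{nk}),\\
\Pi_n(t)&=\min\Big\{1,\ \sum_kP(|X_{nk}-m_{nk}|>t)+t^{-2}D_{Z_n^t}(t)^2\Big\}.
\end{align*}

\head{Theorem 3.3.} \emph{(Error probabilities) Let $t>0$. All pairwise NQD errors with the prescribed marginals satisfy
\[
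P(|S_n-\beta_n(t)|>8t)\le\Pi_n(t).
\]
There are pairwise independent errors with these marginals such that}
\[
\inf_{z\in\mathbb R}P(|S_n-z|>t/32)\ge c\,\Pi_n(t).
\]

\head{Corollary 3.3.} \emph{(Complete consistency) The following are equivalent.}

\emph{(a) For every rowwise pairwise NQD array with the prescribed marginals and every $t>0$, $\sum_nP(|g_n(x)-g(x)|>t)<\infty$.}

\emph{(b) For independent errors $g_n(x)\to g(x)$ in probability, and $\sum_n\Pi_n(t)<\infty$ for every $t>0$.}

\head{Example 3.1.} Take nearest neighbor weights, equal to $1/k_n$ at $k_n\to\infty$ design points and zero elsewhere. Let each $\varepsilon_{nk}$ have the law of $\sigma_n\xi$, where $\sigma_n>0$, $\xi$ is centered and nondegenerate, and $E|\xi|^p<\infty$ for some $p>2$. In Lemma 2.2 take $u_k=k_n^{-1/2}$ at these points. This gives $2D_{X_n}(t)\ge k_n^{-1/2}(\sigma_nE|\xi|-t)$. By \eqref{main} and \eqref{HY}, the order of $R_{n,p}(x)$ is
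\[
|b_n|^p+\sigma_n^p/k_n ,
\]
with constants depending on $p$ and the law of $\xi$. For independent errors, Rosenthal's inequality gives the order $|b_n|^p+\sigma_n^p/k_n^{p/2}$. Thus part (i) of Theorem 3.1 fails for every $p>2$, and the third condition in \eqref{crit} cannot be dropped.

If $\sigma_n=1$, the same $u$ gives $\liminf_nk_n\Pi_n(t)>0$ for small $t$. Since $k_n\le n$, complete consistency fails for some pairwise independent array. This is so for every such law of $\xi$, including the normal law.

\section{Proofs for main results}

When $n$ is fixed we omit it, and $x$, from the notation. Let $\mu_k$ be the law of $X_k$. Let $X^*$ and $X^{**}$ be independent vectors with law $P^*=\bigotimes_k\mu_k$, and let $S^*$ and $S^{**}$ be the corresponding values of $S$. Put $\tilde X_k=X_k^*-X_k^{**}$ and $\tilde S=S^*-S^{**}$. We use the symmetrization inequalities \cite[Section V.5]{Fe}
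\begin{equation}\label{sym}
P(|X_k-m_k|>t)\le2P(|\tilde X_k|>t),\qquad
P(\max_k|\tilde X_k|>t)\le2P(|\tilde S|>t).
\end{equation}

\pf{Theorem 3.1(i)} This part is a quantitative form of the classical proof of the weak law of large numbers. Put $\ell(y)=\min(y^2,1)$, so that $\ell(y+z)\le2\ell(y)+2\ell(z)$. Let $e_0=E\ell(S^*)$. We first show that $E\ell(S)\le Ce_0$. We may assume $e_0\le1/16$.

The characteristic function $\varphi_k$ of $\tilde X_k$ takes values in $[0,1]$. For $0\le s\le2$,
\[
1-\prod_k\varphi_k(s)=E(1-\cos s\tilde S)\le2E\ell(\tilde S)\le8e_0 .
\]
Hence $\sum_k(1-\varphi_k(s))\le-\log(1-8e_0)\le16e_0$. Average over $s\in[0,2]$ and use $1-(\sin2y)/(2y)\ge\ell(y)/2$. Together with \eqref{sym}, this gives
\[
v:=\sum_kE\ell(X_k-m_k)\le2\sum_kE\ell(\tilde X_k)\le64e_0 .
\]
For every admissible law with these marginals, \eqref{var} yields
\[
E\ell(S-\beta(1))\le\sum_kP(|X_k-m_k|>1)+\Var\sum_kZ_k^1\le3v .
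\]
Applied to $P^*$, this shows that $\ell(\beta(1))\le2e_0+6v$. Therefore $E\ell(S)\le4e_0+18v\le Ce_0$.

By scaling, $E\min(S^2,t^2)\le CE\min(S^{*2},t^2)$ for all $t>0$. For $p=2$ let $t\to\infty$. For $p<2$ integrate, using
\[
\int_0^\infty\min(y^2,t^2)\,t^{p-3}\,dt=\Big(\frac1p+\frac1{2-p}\Big)|y|^p .
\]
The lower bound holds because independent errors are pairwise NQD. \qed

\pf{Theorem 3.1(ii)} Let $D$, $J_p$, $G$ and $W$ refer to $Z=X$.

\emph{Step 1: the upper bound.} Put $M=\max_k|X_k|$ and $T=(\frac12|\sum_kX_k|-M)_+$. Lemma 2.3 gives $E(T-t)_+^2\le4D(t)^2$. For $y\ge0$,
\begin{equation}\label{beta}
(p-2)\int_0^\infty t^{p-3}(y-t)_+^2\,dt=\frac{2y^p}{p(p-1)} .
\end{equation}
Thus $ET^p\le2p(p-1)J_p$. Since $|S|\le|b|+2M+2T$ and $EM^p\le\sum_kE|X_k|^p$, the upper bound follows with an absolute constant.

\emph{Step 2: the choice of scales.} We may assume $W(1)>0$, since otherwise all $X_k$ vanish. For $j\ge0$ put $W_j=8^{-j}W(1)$. Let $\theta_j$ be the least solution of $W(\theta_j)=W_j$, and put $t_j=W_j/\theta_j$. Concavity gives $\theta_{j+1}\le\theta_j/8$. Hence $t_j$ is nondecreasing and $\sum_j\theta_j\le2$. Define
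\[
\Sigma_p=\sum_j\theta_j^2t_j^p=\sum_jW_j^2t_j^{p-2}=\sum_jW_j^p\theta_j^{2-p}.
\]
We have $W(\theta)\le W_j$ for $\theta\le\theta_j$, and $W(\theta)\le t_j\theta$ for $\theta\ge\theta_j$. By Lemma 2.2, $D(t)\le W_j$ for $t\ge t_j$, and $D(t)\le W_0$ for all $t$. In particular $D(t)=0$ if $t\ge\sup_jt_j$. Therefore
\begin{equation}\label{JS}
J_p\le W_0^2t_0^{p-2}+\sum_{j\ge0}W_j^2t_{j+1}^{p-2}\le64\,\Sigma_p .
\end{equation}

\emph{Step 3: separation of the scales.} Let $u_j=(u_{jk})_k$ attain $W(\theta_j)$, and put
\[
\tilde u_{jk}=u_{jk}\,I\big(u_{ik}\le2^{j-i}u_{jk}\text{ for all }i>j\big).
\]
Then $u_{jk}-\tilde u_{jk}\le\sum_{i>j}2^{i-j}u_{ik}$, so
\[
G(\tilde u_j)\ge W_j-\sum_{i>j}2^{i-j}W_i=\tfrac23W_j .
\]
By considering at each point the first $j$ with $\tilde u_{jk}>0$, we get $\sum_j\tilde u_{jk}\le2$. For $i\ge j$ we have $\tilde u_{ik}\tilde u_{jk}\le2^{j-i}u_{jk}^2$. Consequently, for every $j$,
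\[
\sum_i\sum_kE\tilde u_{ik}\tilde u_{jk}\le\sum_i2^{-|i-j|}\le3 .
\]
Choose $s_j\in\{-1,1\}$ so that the sets $\{s_jX_k>0\}$ carry at least half of $G(\tilde u_j)$. Put $v_{jk}=\frac13\tilde u_{jk}I(s_jX_k>0)$. Then
\[
\Big|\sum_kEX_kv_{jk}\Big|\ge W_j/9 .
\]
The hypotheses of Lemma 2.4 hold, since $V_k\le2/3$, $\sum_kEv_{jk}V_k\le1/3$ and $\bar v_{jk}\ge-Ev_{jk}\ge-\theta_j$. Let $P$ be the law it provides. Neither $p$ nor $b$ has entered its construction.

\emph{Step 4: the lower bound.} Since $EX_k=0$, the means of $S$ under $P_j$ and $P^*$ differ by $\theta_j^{-1}|\sum_kEX_kv_{jk}|\ge t_j/9$. By Jensen's inequality,
\[
t_j^p\le18^p\big(E_{P_j}|S|^p+E|S^*|^p\big).
\]
Multiply by $\theta_j^2$, sum over $j$ and use \eqref{dom}. This gives
\begin{equation}\label{low}
\Sigma_p\le72\cdot18^pE_P|S|^p .
\end{equation}
With \eqref{JS}, this controls the third term of \eqref{main}. Also $|b|^p\le E_P|S|^p$. Finally, if $\eta_k$ are independent random signs, independent of $X^*$, then
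\[
\sum_kE|X_k|^p\le E\Big(\sum_kX_k^{*2}\Big)^{p/2}\le E\Big|\sum_k\eta_kX_k^*\Big|^p
\le E|\tilde S|^p\le2^pE|S^*|^p ,
\]
and $E|S^*|^p\le3E_P|S|^p$ by \eqref{dom}. \qed

\pf{Corollary 3.1} The law of each row can be chosen separately. So convergence for all arrays is equivalent to convergence of the worst risk, and Theorem 3.1 applies. For convergence in probability use the loss $\ell$. The constants do not depend on $x$, which gives the uniform statements.

For a single sequence, only the necessity of $J_p(X_n)\to0$ needs proof, since the independent sequence gives every other necessary condition. Suppose the first two conditions in \eqref{crit} hold and the third fails. Then there is $\delta>0$ such that, for infinitely many $n$, some pairwise independent row has $\|\sum_kX_{nk}\|_p\ge2\delta$. Put $n_0=0$, and choose $n_1<n_2<\cdots$ among these $n$ so that
\[
\sum_{k\le n_{i-1}}\|X_{n_ik}\|_p\le\delta/2 .
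\]
This is possible by the second condition in \eqref{crit}. Give $(\varepsilon_k)_{n_{i-1}<k\le n_i}$ the law it has in the chosen row $n_i$, and make these blocks independent. The resulting sequence is pairwise independent, and $\|\sum_kX_{n_ik}\|_p\ge\delta$ for all $i$. Hence mean consistency fails for it. \qed

\pf{Corollary 3.2} For $p=2$, \eqref{HY} follows from \eqref{var}. Let $p>2$. Discard the vanishing $X_k$, and assume $H=\sum_k\|X_k\|_p^q<\infty$. Put $\lambda_k=\|X_k\|_p^q/H$. Since $\psi(y)\le y^2$, we have $D(t)^2\le\sum_kE(|X_k|-\lambda_kt)_+^2$. By \eqref{beta},
\[
J_p\le\sum_k\lambda_k^{2-p}E|X_k|^p=H^{p-1}.
\]
Also $\sum_kE|X_k|^p\le H^{p-1}$. Now \eqref{main}, applied with $b=0$, gives \eqref{HY}. The last assertion follows from H\"older's inequality in the form
\[
\Big(\sum_k|\omega_k|^q\Big)^{p-1}\le\Big(\sum_k|\omega_k|\Big)^{p-2}\sum_k\omega_k^2 .
\]
This completes the proof. \qed

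\pf{Theorem 3.2} Since $\|b+T\|_p\asymp|b|+\|T\|_p$ for centered $T$, we may take $b=0$. Relabel so that $|\omega_k|=w_k$. Put $q=p/(p-1)$ and $\kappa=1-2/p$.

\emph{Step 1: another form of \eqref{main}.} Fix the marginals. Let $\gamma(\theta)=\theta^{-\kappa}W(\theta)$, and let $\|\cdot\|_*$ be the norm of $L^p((0,1],d\theta/\theta)$. As $W(\theta)/\theta$ is nonincreasing, $\gamma(\theta)^p\ge\gamma(\vartheta)^p/2$ for $\theta\in[\vartheta/\sqrt2,\vartheta]$. Hence
\begin{equation}\label{lac}
\sum_r\gamma(\vartheta_r)^p\le C\|\gamma\|_*^p
\quad\text{if $\vartheta_r\in(0,1]$ and $\vartheta_{r+1}\le\vartheta_r/\sqrt2$.}
\end{equation}
In particular $\Sigma_p=\sum_j\gamma(\theta_j)^p\le C\|\gamma\|_*^p$. Conversely, splitting the integral at the points $\theta_j$ gives $\|\gamma\|_*^p\le8^p\Sigma_p/(p-2)$. By \eqref{main}, \eqref{JS} and \eqref{low},
\begin{equation}\label{form}
R_p\asymp_p\sum_kE|X_k|^p+\|\gamma\|_*^p ,
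\end{equation}
and the lower bound holds under a pairwise independent law.

Put $\alpha_r=(\sum_{k\in I_r}w_k^q)^{1/q}$ and $\bar\alpha_r=\alpha_{r-1}+\alpha_r$, with $\alpha_{-1}=0$. We must show that the worst risk has order $\sum_r\alpha_r^p$. For $r\ge1$ the block $I_{r-1}$ has at least $N_r^{1/2}/2$ elements. As the $w_k$ decrease,
\begin{equation}\label{wk}
w_k^q\le2\bar\alpha_r^{\,q}N_r^{-1/2}\qquad(k\in I_r).
\end{equation}
This is also true for $r=0$.

\emph{Step 2: the upper bound.} We have $\sum_kE|X_k|^p\le\sum_kw_k^p\le\sum_r\alpha_r^p$. Let $W^{(r)}$ and $\gamma_r$ correspond to the subfamily $(X_k)_{k\in I_r}$. Then $\gamma\le\sum_r\gamma_r$. By \eqref{form} and \eqref{HY} for that subfamily, $\|\gamma_r\|_*\le C_p\alpha_r$.

The Cauchy--Schwarz inequality and \eqref{wk} give
\[
W^{(r)}(\theta)\le\Big(\sum_{k\in I_r}w_k^2\Big)^{1/2}\le2\bar\alpha_rN_r^{-\kappa/4}.
\]
Since $\|u_k\|_q\le\theta^{1/q}$ in the definition of $W^{(r)}(\theta)$, H\"older's inequality gives
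\[
W^{(r)}(\theta)\le\theta^{1/q}\sum_{k\in I_r}w_k\le\theta^{1/q}N_r^{1/p}\alpha_r .
\]
So outside $K_r=[N_r^{-1},N_r^{-1/4}]$ we have $\gamma_r\le2\bar\alpha_rh_r$, where
\[
h_r(\theta)=(\theta N_r)^{1/p}I(\theta<N_r^{-1})+(\theta N_r^{1/4})^{-\kappa}I(\theta>N_r^{-1/4}).
\]
We have $\int_0^1h_r\,d\theta/\theta\le C_p$. Also $\sum_rh_r\le C_p$, because $N_{r+1}\ge2N_r$. Each $\theta$ lies in at most three of the $K_r$. H\"older's inequality now gives
\[
\gamma^p\le C_p\sum_r\gamma_r^p+C_p\sum_r\bar\alpha_r^{\,p}h_r .
\]
Integration yields $\|\gamma\|_*^p\le C_p\sum_r\alpha_r^p$.

\emph{Step 3: the lower bound.} Put $\vartheta_r=N_r^{-1/2}$. For $k\in I_r$ with $w_k>0$ let
\[
z_k=\max\{w_k^q/(2\bar\alpha_r^{\,q}),\ \vartheta_r^2\},\qquad \pi_k=\vartheta_r^2/z_k .
\]
The $z_k$ in one block have sum at most $3/2$. By \eqref{wk}, $\vartheta_r\le\pi_k\le1$. Let $\varepsilon_k$ take the values $\pm\pi_k^{-1/p}$ with probability $\pi_k/2$ each, and the value $0$ otherwise. Then $E\varepsilon_k=0$ and $E|\varepsilon_k|^p=1$. Errors with zero weight may be set to zero.

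Fix $r$ with $\alpha_r>0$. Take $u_k=\vartheta_r(2\pi_k)^{-1}I(X_k\ne0)$ for $k\in I_r$ with $w_k>0$, and $u_k=0$ otherwise. Then $u_k\le1$, $Eu_k\le\vartheta_r$ and $\sum_kEu_k^2\le3/8$. Hence
\[
\gamma(\vartheta_r)\ge\frac12\sum_{k\in I_r,\,w_k>0}w_kz_k^{1/p}\ge\frac14\Gamma_r,
\qquad\Gamma_r:=\alpha_r^q\,\bar\alpha_r^{\,1-q}.
\]
Put $\Gamma_r=0$ if $\alpha_r=0$. Since $\alpha_r^p=\Gamma_r^{p-1}\bar\alpha_r$, H\"older's inequality gives
\[
\sum_r\alpha_r^p\le2\Big(\sum_r\Gamma_r^p\Big)^{1/q}\Big(\sum_r\alpha_r^p\Big)^{1/p}.
\]
By \eqref{lac}, $\sum_r\alpha_r^p\le2^q\sum_r\Gamma_r^p\le C_p\|\gamma\|_*^p$. Now apply \eqref{form}. \qed

\pf{Theorem 3.3} Write $Z=Z^t$, $D=D_Z(t)$ and $\Lambda=\sum_kP(|X_k-m_k|>t)$. Outside an event of probability at most $\Lambda$, we have $S-\beta(t)=\sum_k(Z_k-EZ_k)$. Since $|Z_k|\le t$, Lemma 2.3 and Markov's inequality give
\[
P\Big(\Big|\sum_k(Z_k-EZ_k)\Big|>8t\Big)\le\frac{16D^2}{(4t)^2}.
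\]
This proves the upper bound.

For the lower bound, \eqref{sym} and independence give, for every $z$,
\begin{equation}\label{jump}
P(|S^*-z|>t/2)\ge\tfrac12P(|\tilde S|>t)\ge\tfrac14(1-e^{-\Lambda/2})\ge c\min(1,\Lambda).
\end{equation}
This suffices if $D=0$, so assume $D>0$. By Lemma 2.2 there is $u\in\mathcal U$ with $G(u)\ge D+t\max_kEu_k$. Multiply $u$ by $\min\{1,t/G(u)\}$, and then put $\theta=G(u)/t$. We obtain
\[
\min(1,D/t)\le\theta\le1,\qquad\max_kEu_k\le\theta .
\]
After changing all signs if necessary and replacing $u_k$ by $u_kI(Z_k>0)$, we have $\sum_kEZ_ku_k\ge t\theta/2$.

Let $\pi_k=P(Z_k\le0)\ge1/2$, and put
\[
v_k=\tfrac14\{u_k-\pi_k^{-1}(Eu_k)I(Z_k\le0)\}.
\]
Then $Ev_k=0$, $|v_k|\le1/2$, $v_k\ge-\theta$ and $\sum_kEv_k^2\le3/16$. Lemma 2.4, with a single index $j$, gives a pairwise independent law
\[
P'\ge\tfrac13P^*+\tfrac1{72}\theta^2P_0,\qquad P_0=\bigotimes_k(1+v_k/\theta)\mu_k .
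\]

We couple $P_0$ with $P^*$. Independently for each $k$, if $X_k^*\le m_k$, then with probability $Eu_k/(4\theta\pi_k)$ replace $X_k^*$ by a draw from $u_k\mu_k/Eu_k$. The new vector $X'$ has law $P_0$. Let $L_k=\tau_t(X_k'-m_k)$ if a replacement was made, and $L_k=0$ otherwise. The $L_k$ are independent, and $0\le L_k\le\min(t,X_k'-X_k^*)$. Their sum $L$ satisfies
\[
EL=\frac1{4\theta}\sum_kEZ_ku_k\ge\frac t8,\qquad EL^2\le(EL)^2+tEL\le9(EL)^2 .
\]
By the Paley--Zygmund inequality, $L>t/16$ with probability at least $1/36$. Hence, for every $z$,
\[
P^*(|S-z|>t/32)+P_0(|S-z|>t/32)\ge1/36 .
\]
It follows that $P'(|S-z|>t/32)\ge c\theta^2\ge c\min(1,D^2/t^2)$. Combining this with \eqref{jump} and $P'\ge P^*/3$ proves the lower bound. \qed

\pf{Corollary 3.3} Assume (a). Independent errors give the first part of (b). For the second, fix $t$, choose each row as in the lower bound of Theorem 3.3, and take $z=0$.

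Assume (b), and fix $t$. For independent errors, $S_n\to0$ in probability and $P(|S_n-\beta_n(t)|>8t)\le\Pi_n(t)\to0$. Hence $|\beta_n(t)|\le9t$ for large $n$. For these $n$, every pairwise NQD row satisfies $P(|S_n|>17t)\le\Pi_n(t)$, and (a) follows. \qed

\end{document}
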